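# Deep Network Approximation Beyond ReLU: A Short Proof via Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lu, and Zhao proved that a ReLU network of width $N$ and depth $L$ can be approximated uniformly on bounded sets by $\varrho$-activated networks of width $3N$ and depth $2L$, for every $\varrho$ in a large set $\mathscr A$ of activation functions. We give a short, self-contained proof with the same hypotheses and constants. It suffices to approximate, near the origin, any one function whose left derivative there is zero and whose right derivative is not. For an S-shaped activation, such a function is obtained by splicing two pieces of the activation's own graph. No multiplication network or second-order expansion is needed. The argument also lowers the width to $2N$ for continuous S-shaped activations such as Sigmoid and Tanh.

## 1 Introduction

Much of the approximation theory of deep networks is written for $\mathrm{ReLU}(x)=\max\{0,x\}$, although many other activation functions are in use. Zhang, Lu, and Zhao (2024) showed that this theory transfers to nearly all of them, at the cost of tripling the width and doubling the depth.

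Their proof assembles ReLU from parts. It constructs approximations of a derivative, of the identity, of a step, and of a product, and then balances their errors for each class of activation functions. The purpose of this paper is to replace that assembly by a local test, which is checked by computing two one-sided derivatives.

### 1.1 Definition of Activation Function Set

We use the classes of Zhang, Lu, and Zhao (2024). Throughout, $f'_-$ and $f'_+$ denote left and right derivatives, and all derivatives are finite. Let $\mathscr S$ be the set of *S-shaped* functions, meaning the bounded $h:\mathbb R\to\mathbb R$ whose limits $h(-\infty)$ and $h(\infty)$ exist and differ. For $\varrho:\mathbb R\to\mathbb R$, we write

- $\varrho\in\mathscr A_{1,k}$ if $\varrho$ is $C^k$ near some point $x_0$ at which $\varrho^{(k)}$ has distinct left and right derivatives;
- $\varrho\in\mathscr A_2$ if $\varrho(x)=(x+b_0)h(x)+b_1$ for some $h\in\mathscr S$ and $b_0,b_1\in\mathbb R$;
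- $\varrho\in\mathscr A_3$ if $\varrho\in\mathscr S$ and $\varrho''(x_0)\ne0$ at some point $x_0$.

As usual, the existence of $\varrho''(x_0)$ includes the existence of $\varrho'$ near $x_0$. Set
$$
\mathscr A=\mathscr A_{1,0}\cup\mathscr A_{1,1}\cup\mathscr A_2\cup\mathscr A_3 .
$$
Typical members of the four classes are LeakyReLU, $\mathrm{ReLU}^2$, GELU, and Tanh. No further regularity is assumed, so members of $\mathscr A$ may be discontinuous.

Let $\mathcal{NN}_\varrho\{N,L;\mathbb R^d\to\mathbb R^n\}$ be the set of maps
$$
\mathcal L_K\circ\varrho\circ\mathcal L_{K-1}\circ\cdots\circ\varrho\circ\mathcal L_0:\mathbb R^d\to\mathbb R^n,\qquad K\le L,
$$
where the $\mathcal L_\ell$ are affine, $\varrho$ acts entrywise, and each of the $K$ hidden layers has at most $N$ neurons. The norm $\|\cdot\|_{\sup(\Omega)}$ is the supremum over $\Omega$ of the largest absolute entry.

### 1.2 Main Results

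Our main contribution is a new proof of the following theorem.

**Theorem 1** (Zhang, Lu, and Zhao, 2024). *Let $\varrho\in\mathscr A$, let $N,L,d,n$ be positive integers, and let $\phi_{\mathrm{ReLU}}\in\mathcal{NN}_{\mathrm{ReLU}}\{N,L;\mathbb R^d\to\mathbb R^n\}$. For all $\varepsilon,A>0$, some $\phi_\varrho\in\mathcal{NN}_\varrho\{3N,2L;\mathbb R^d\to\mathbb R^n\}$ satisfies*
$$
\|\phi_\varrho-\phi_{\mathrm{ReLU}}\|_{\sup([-A,A]^d)}<\varepsilon .
$$

Section 2 records two by-products and discusses earlier work. Section 3 derives all the theorems from two propositions, which are proved in Sections 4 and 5. Only one-variable calculus and uniform continuity on compact sets are assumed.

## 2 Further Discussions

### 2.1 Additional Results

Say that $\varrho$ *admits the factors $(p,q)$* if the conclusion of Theorem 1 holds for all ReLU networks with $pN$ and $qL$ in place of $3N$ and $2L$. For continuous S-shaped functions, our construction saves a neuron and needs no second derivative.

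**Theorem 2.** *If $\varrho\in\mathscr S$ is continuous and has a nonzero derivative at some point, then $\varrho$ admits the factors $(2,2)$.*

Zhang, Lu, and Zhao ask whether their factors are optimal. Theorem 2 improves them for Sigmoid, Tanh, Arctan, Softsign, and every other continuous member of $\mathscr A_3$. We do not prove any lower bounds.

Their sharper factors for the remaining classes also follow from our argument.

**Theorem 3** (Zhang, Lu, and Zhao, 2024). *Every $\varrho\in\mathscr A_{1,k}$ admits the factors $(k+2,1)$. Every $\varrho\in\mathscr A_2$ admits $(2,1)$, and it admits $(1,1)$ if the function $h$ in its definition satisfies $h(-\infty)h(\infty)=0$.*

### 2.2 Related Work

The closest work is Zhang, Lu, and Zhao (2024), which contains the only earlier proof of Theorem 1 in full generality that we know. Later applications, such as Bournez, Cohen, and Wurm (2026), invoke its results. That proof uses four propositions and four lemmas, some of which also serve the classes $\mathscr A_{1,k}$ with $k\ge2$. Table 1 compares the parts needed for Theorem 1.

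**Table 1.** Ingredients of the two proofs.

| Task | Original proof | This paper |
|---|---|---|
| Target in each class | ReLU on an arbitrary interval | One corner near the origin |
| Carrying or cancelling a linear term | A lemma approximating the identity | Sum and chain rules |
| Using an S-shaped activation | Lemmas on products and on step times identity | Proposition 5 |
| Combining errors | Separate estimates for each class | Once, in Proposition 4 |

Several ingredients are borrowed. Neuron-by-neuron substitution and the shallow networks behind Cases 1 and 2 below appear in the original proof. The difference $\tau(x)-\tau(x-1)$ in Case 1 goes back at least to Yarotsky (2017, Proposition 1(b)). Difference quotients of neurons are classical (Leshno et al., 1993). Petersen, Raslan, and Voigtlaender (2021, Theorem 3.3) use both difference quotients and rescaling to find limits of networks of fixed size.

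For S-shaped activations, it is standard that large weights produce a step and small weights produce a linear map; see Koiran and Sontag (1995). Using a step to shift another neuron's bias is also a familiar gating device. Zeng et al. (2021) approximate ReLU by Sigmoid networks with two hidden layers. Multiplication by Taylor expansion appears in Lin, Tegmark, and Rolnick (2017).

Our Case 3 uses the three-neuron expression $\varrho(u+v)-\varrho(u)-\varrho(v)$, as Zhang, Lu, and Zhao do. They shrink both arguments to extract the product $uv$. We let $u$ jump between two fixed values, and no product is formed. Proposition 5 with $G(u,x)=ux$ is essentially their observation that a sharp step times $x$ approaches ReLU. What we add is the reduction to a corner and the use of splicing to create one.

## 3 Proofs of Theorems in Sections 1 and 2

### 3.1 Notations

- The symbol $\rightrightarrows$ denotes uniform convergence. The parameters $t$ and $m$ always tend to $+\infty$.
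- A function $F$ is a *$(p,q)$-limit* if, on some interval $[-r,r]$ with $r>0$, it is a uniform limit of functions in $\mathcal{NN}_\varrho\{p,q;\mathbb R\to\mathbb R\}$.
- A function $F$ has a *flat corner* if $F'_-(0)$ and $F'_+(0)$ exist and $F'_-(0)=0\ne F'_+(0)$.

### 3.2 Propositions for Proving Theorems in Sections 1 and 2

Under magnification, a flat corner looks like a multiple of ReLU, and magnification costs no neurons. This gives the local test.

**Proposition 4.** *Let $\varrho:\mathbb R\to\mathbb R$ be any function. If some $(p,q)$-limit has a flat corner, then $\varrho$ admits the factors $(p,q)$.*

The second proposition creates corners. Given a continuous family of graphs through the origin, an S-shaped function can join the left half of one graph to the right half of another.

**Proposition 5.** *Let $h\in\mathscr S$ take values in a compact interval $U$. Let $G:U\times[-r,r]\to\mathbb R$ be continuous, with $G(u,0)=0$ for all $u\in U$. Then, on $[-r,r]$,*
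$$
G\big(h(tx),x\big)\rightrightarrows
\begin{cases}
G\big(h(-\infty),x\big)&\text{if }x\le0,\\
G\big(h(\infty),x\big)&\text{if }x\ge0.
\end{cases}
$$

### 3.3 Proof of Theorem 1 Based on Propositions

By Proposition 4, it suffices to find a $(3,2)$-limit with a flat corner. Replacing $\varrho$ by $\varrho(x_0+\cdot)-\varrho(x_0)$ only changes the biases of a network. We may therefore assume that $x_0=0$ and $\varrho(0)=0$. For $\mathscr A_2$ we make this replacement with $x_0=-b_0$, after which $\varrho(x)=xh(x)$ for some $h\in\mathscr S$.

**Case 1: $\varrho\in\mathscr A_{1,0}\cup\mathscr A_2$.** On $[-2,2]$, a single neuron approximates a function
$$
\tau(x)=\begin{cases}\alpha x&\text{if }x\le0,\\ \beta x&\text{if }x\ge0,\end{cases}\qquad\alpha\ne\beta .
$$
For $\mathscr A_{1,0}$, we have $t\varrho(x/t)\rightrightarrows\tau(x)$ by the definition of one-sided derivatives. For $\mathscr A_2$, we have $\varrho(tx)/t=xh(tx)\rightrightarrows\tau(x)$ by Proposition 5 with $G(u,x)=ux$. Hence
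$$
F(x)=\tau(x)-\tau(x-1)
$$
is a $(2,1)$-limit, with $F'_-(0)=0$ and $F'_+(0)=\beta-\alpha\neq0$.

**Case 2: $\varrho\in\mathscr A_{1,1}$.** Let $\alpha\ne\beta$ be the left and right derivatives of $\varrho'$ at $0$. Since they differ, $\varrho'(b)\ne0$ for some $b$. The function
$$
F(x)=\varrho'(x)-\frac{\alpha}{\varrho'(b)}\,\varrho(b+x)
$$
has $F'_-(0)=0$ and $F'_+(0)=\beta-\alpha\neq0$. The two-neuron network $t\big(\varrho(x+1/t)-\varrho(x)\big)$ is the mean of $\varrho'$ over $[x,x+1/t]$. Near $0$ it converges uniformly to $\varrho'(x)$, by uniform continuity. Thus $F$ is a $(3,1)$-limit.

**Case 3: $\varrho\in\mathscr A_3$.** Choose $c>0$ such that $\varrho$ is differentiable on $[-2c,2c]$. Since $\varrho''(0)\ne0$, every small $b>0$ satisfies
$$
\varrho'(b)\ne\varrho'(0)\qquad\text{and}\qquad\varrho'(b)\ne0 .
$$
(The second condition is the first if $\varrho'(0)=0$. Otherwise it follows from the continuity of $\varrho'$ at $0$.) Consider the two one-neuron networks
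$$
h(x)=b\,\frac{\varrho(x)-\varrho(-\infty)}{\varrho(\infty)-\varrho(-\infty)},
\qquad
w(x)=\varrho(b+x)-\varrho(b).
$$
As $\varrho$ is bounded, we can fix such a $b\le c$ for which $|h|\le c$ on $\mathbb R$. For small $r>0$, the function
$$
G(u,x)=\varrho\big(u+w(x)\big)-\varrho(u)-\varrho\big(w(x)\big)
$$
is continuous on $[-c,c]\times[-r,r]$, because every argument of $\varrho$ then lies in $[-2c,2c]$. It vanishes when $u=0$ and when $x=0$.

The map $x\mapsto G(h(tx),x)$ is a network with the two neurons $\varrho(tx)$ and $\varrho(b+x)$ in its first hidden layer and three neurons in its second. Since $h(-\infty)=0$ and $h(\infty)=b$, Proposition 5 shows that
$$
F(x)=\begin{cases}0&\text{if }x\le0,\\ G(b,x)&\text{if }x\ge0\end{cases}
$$
is a $(3,2)$-limit. We have $F'_-(0)=0$, and the chain rule gives
$$
F'_+(0)=\big(\varrho'(b)-\varrho'(0)\big)\,\varrho'(b)\ne0 .
$$
This proves Theorem 1. ∎

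### 3.4 Proofs of Theorems in Section 2.1 Based on Propositions

This subsection is not needed for Theorem 1.

*Proof of Theorem 2.* We splice as in Case 3, but take the left piece far out, where $\varrho$ is already nearly flat. Fix $b$ with $\varrho'(b)\ne0$, and put
$$
w(x)=\varrho(b+x)-\varrho(b),\qquad G(u,x)=\varrho\big(u+w(x)\big)-\varrho(u).
$$
Then $G$ is continuous on $\mathbb R^2$ and $G(u,0)=0$. For $a<b$, choose $h=\lambda\varrho+\mu$ with $h(-\infty)=a$ and $h(\infty)=b$. The networks $G(h(tx),x)$ have width $2$ and depth $2$. By Proposition 5, they converge uniformly to $G(a,x)$ on $[-1,0]$ and to $G(b,x)$ on $[0,1]$.

Since $w$ is bounded and $\varrho(-\infty)$ exists, $G(a,\cdot)\rightrightarrows0$ as $a\to-\infty$. Hence the function equal to $0$ for $x\le0$ and to $G(b,x)$ for $x\ge0$ is a $(2,2)$-limit. Its right derivative at $0$ is $\varrho'(b)^2\ne0$, so Proposition 4 applies. ∎

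*Proof of Theorem 3.* Normalize $\varrho$ as in Section 3.3. Case 1 and Proposition 4 give the factors $(2,1)$ for $\mathscr A_{1,0}\cup\mathscr A_2$. If $h(-\infty)h(\infty)=0$, then $\alpha\beta=0$, so $\tau(x)$ or $\tau(-x)$ is a $(1,1)$-limit with a flat corner.

For $\varrho\in\mathscr A_{1,k}$ with $k\ge1$, let $\alpha$ be the left derivative of $\varrho^{(k)}$ at $0$. As $\varrho$ is not constant near $0$, there is a $b$ with $\varrho'(b)\neq0$. Then $F(x)=\varrho^{(k)}(x)-\alpha\varrho(b+x)/\varrho'(b)$ has a flat corner. Applying the fundamental theorem of calculus $k$ times gives, near $0$ and for large $t$,
$$
t^k\sum_{j=0}^k(-1)^{k-j}\binom kj\varrho\Big(x+\frac jt\Big)
=\int_{[0,1]^k}\varrho^{(k)}\Big(x+\frac{s_1+\dots+s_k}{t}\Big)\,ds
\rightrightarrows\varrho^{(k)}(x).
$$
Thus $F$ is a $(k+2,1)$-limit, and Proposition 4 applies. ∎

## 4 Proof of Proposition 4

Let $F$ be a $(p,q)$-limit on $[-r,r]$ with a flat corner. After an affine change of the output, $F(0)=0$ and $F'_+(0)=1$. This says that $F(y)=\mathrm{ReLU}(y)+o(|y|)$ as $y\to0$.

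Choose $f_m\in\mathcal{NN}_\varrho\{p,q;\mathbb R\to\mathbb R\}$ within $m^{-2}$ of $F$ on $[-r,r]$. Then $\sigma_m(x)=mf_m(x/m)$ is a network of the same size. For $|x|\le M$ and $m\ge M/r$,
$$
|\sigma_m(x)-\mathrm{ReLU}(x)|\le\frac1m+M\sup_{0<|y|\le M/m}\frac{|F(y)-\mathrm{ReLU}(y)|}{|y|}.
$$
So $\sigma_m\rightrightarrows\mathrm{ReLU}$ on every bounded interval.

Now replace each ReLU neuron of $\phi_{\mathrm{ReLU}}$ by a copy of $\sigma_m$, and merge consecutive affine maps. The result is a $\varrho$-activated network of width at most $pN$ and depth at most $qL$. Let $z_\ell$ and $z_{\ell,m}$ be the outputs of $\mathcal L_\ell$ before and after the replacement, viewed as functions on $[-A,A]^d$. We show by induction that $z_{\ell,m}\rightrightarrows z_\ell$.

For $\ell=0$ the two functions are equal. Suppose the claim holds for $\ell$. Since $z_\ell$ is bounded, the entries of $z_{\ell,m}$ lie in a fixed bounded interval for all large $m$. As ReLU is $1$-Lipschitz, we get, entrywise,
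$$
|\sigma_m(z_{\ell,m})-\mathrm{ReLU}(z_\ell)|
\le|\sigma_m(z_{\ell,m})-\mathrm{ReLU}(z_{\ell,m})|+|z_{\ell,m}-z_\ell|\rightrightarrows0 .
$$
Applying $\mathcal L_{\ell+1}$ gives the claim for $\ell+1$. At the output layer, the claim says that the new networks converge uniformly to $\phi_{\mathrm{ReLU}}$ on $[-A,A]^d$. ∎

## 5 Proof of Proposition 5

Let $\varepsilon>0$. Since $G$ is uniformly continuous and $G(u,0)=0$, there is a $\delta>0$ such that $|G(u,x)|<\varepsilon/2$ for all $u\in U$ and $|x|\le\delta$. For these $x$, the error is below $\varepsilon$ for every $t$.

On $x\ge\delta$ we have $h(tx)\rightrightarrows h(\infty)$, and on $x\le-\delta$ we have $h(tx)\rightrightarrows h(-\infty)$. By uniform continuity of $G$, the error on $\delta\le|x|\le r$ is also below $\varepsilon$ once $t$ is large. ∎
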